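# THE INJECTIVITY RADIUS IS THE COMPUTATIONAL THRESHOLD FOR GEODESIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inference for geodesic regression, private or not, starts from an estimate near the global minimizer of a nonconvex risk. We determine when such an estimate can be computed in time polynomial in the number of predictors. Let $r$ bound the length of the fitted geodesics. If $r$ is below the injectivity radius, a correctly specified model with regular conditional Fréchet means can be fitted in polynomial time, for every bounded design and for heteroscedastic noise of any shape. If $r$ is above the injectivity radius, fitting is NP-hard, even for noiseless data and a well-identified parameter. This dichotomy holds on every complete Riemannian manifold. For positive-definite matrices in a fixed spectral band and centered predictors, the running time is also polynomial in the matrix size. We deduce a polynomial-time, root-$n$ consistent pilot under Gaussian differential privacy (GDP). Two further lower bounds show that correct specification cannot be dropped and that statistical query algorithms admit no universal exponent.

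## 1 INTRODUCTION

Geodesic regression describes a manifold-valued response through a footpoint and one shooting vector per predictor (Fletcher, 2013; Kim et al., 2014; Cornea et al., 2017). Its least-squares risk can be nonconvex even in nonpositive curvature, because the exponential map does not send general straight lines to geodesics. The statistical theory concerns the global minimizer (Schötz, 2022), whereas implementations use local descent.

This gap matters for private inference. Anonymous (2026) obtains GDP confidence regions from one noisy Newton step, given a pilot with error $o_p(n^{-1/4})$. The proposed pilot requires the population score to have a single zero, and is drawn by a rejection sampler with no polynomial running-time bound. That work lists the pilot and the avoidance of cut loci among its limitations. The gradient-norm mechanism of Kulkarni & Soto (2025) is sampled by Metropolis–Hastings. The stochastic gradient method of Chang et al. (2026) assumes a public basin on which the negative gradient already points toward the target.

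We ask when a pilot can be computed at all. The answer joins the two limitations: for a correctly specified model, the cut locus is exactly where the problem becomes intractable.

Our contributions are the following.

- We prove that geodesic regression is solvable in polynomial time below the injectivity radius and NP-hard above it (Theorem 1).
- We give a distribution-free polynomial-time algorithm for correctly specified regression with a general nonconvex loss (Theorem 2), and a counterpart for positive-definite matrices of growing size (Theorem 3).
- We construct a polynomial-time GDP pilot with root-$n$ error, with no restriction on spurious stationary points (Theorem 4).
- We show that misspecified regression is NP-hard inside a convex spherical cap (Theorem 5), and that the exponent of a statistical query algorithm must depend on the noise (Theorem 6).

The closest hardness results concern continuous learning with errors and periodic neurons (Bruna et al., 2021; Song et al., 2021). They amount to regression on a circle with a number of windings that grows with the dimension. Our lower bound is worst-case, but it applies on every manifold and immediately beyond the injectivity radius. Its use of ambiguous preimages resembles the hardness proof for phase retrieval of Fickus et al. (2014).

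On the algorithmic side, Kakade et al. (2011) require a monotone link, and Mei et al. (2018) impose conditions that exclude spurious minima. Polynomial relaxations handle general losses, but their degree grows with the accuracy (Kalai et al., 2008; Shalev-Shwartz et al., 2011). We borrow functional descent from boosting (Friedman, 2001; Globus-Harris et al., 2023), and squared polynomials as certificates of suboptimality from Diakonikolas et al. (2020). The new step is a certificate whose degree does not depend on the accuracy. To our knowledge, no global polynomial-time guarantee for geodesic regression in this generality was previously available.

Section 2 states the problem, the algorithm and the assumptions. Section 3 presents the results, and Section 4 concludes. Examples and all proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 GEODESIC REGRESSION AS A COMPUTATIONAL PROBLEM

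Let $(\mathcal M,\rho)$ be a complete connected smooth Riemannian manifold of dimension $d$. Let $\mathcal P\subset\mathcal M$ be a compact set of possible footpoints, and put
$$\iota=\min_{p\in\mathcal P}\operatorname{inj}(p)\in(0,\infty].$$
If $\mathcal M$ is compact, one may take $\mathcal P=\mathcal M$, so that $\iota$ is its injectivity radius. With $k$ predictors, the model is
$$\gamma_\theta(x)=\operatorname{Exp}_p(Vx),\qquad \theta=(p,V),\quad V=(v_1,\dots,v_k),\quad v_j\in T_p\mathcal M .$$

An orthonormal frame identifies $V$ with a $d\times k$ matrix. The parameter set is $\Theta=\{p\in\mathcal P,\ V\in K\}$. Here $K$ is closed, convex, invariant under changes of orthonormal frame, and contained in $\{\|V\|_F\le B\}$, where $B\ge1$ may grow with $k$.

Given i.i.d. copies of $(X,Y)$ with true parameter $\theta_0=(p_0,V_0)\in\Theta$, the task is to output $\widehat\theta\in\Theta$ with
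$$\mathcal E(\widehat\theta):=\mathbb E_X\,\rho^2\{\gamma_{\widehat\theta}(X),\gamma_{\theta_0}(X)\}\le\varepsilon,\qquad 0<\varepsilon<1 .$$
Parameter error is measured by $\operatorname{dist}(\theta,\theta_0)=\rho(p,p_0)+\|\Gamma V-V_0\|_F$, where $\Gamma$ is parallel transport along a minimizing geodesic.

We assume that $\operatorname{Exp}$, $\rho$, frames, nets of $\mathcal P$ and projection onto $K$ can be computed to inverse-polynomial accuracy in polynomial time. We call a task *NP-hard* if a randomized polynomial-time algorithm for it would imply $\mathrm{NP}\subset\mathrm{P/poly}$. Nonuniformity is needed only to store digits of finitely many geometric constants.

### 2.2 A SPECTRAL BOOSTING ALGORITHM

The core routine fits an index $Vx$ under a loss $\ell(v,y)$, where $v$ lies in $\mathbb B=\{v\in\mathbb R^d:|v|\le1/2\}$. It temporarily leaves the linear model and maintains a randomized predictor $f(x)\in\mathbb B$. Write $v\oplus u=v+u$ if this point lies in $\mathbb B$, and $v\oplus u=v$ otherwise. For a degree $D$, define
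$$\varphi(x,v)=\{(1,x,v)/\sqrt3\}^{\otimes D},$$
which has norm at most one when $|x|\le1$.

**Algorithm 1** Spectral boosting

**Require:** degree $D$, finite set of moves $\mathcal U\subset\mathbb R^d$, threshold $\sigma$, batch size $m$, round limit $T$.

1. Set $f\equiv0$.
2. For at most $T$ rounds:
   - On $m$ fresh observations, draw $f_i=f(X_i)$ independently. For each $u\in\mathcal U$, form
   $$\widehat G_u=\frac1m\sum_{i}\{\ell(f_i,Y_i)-\ell(f_i\oplus u,Y_i)\}\,\varphi(X_i,f_i)\varphi(X_i,f_i)^\top .$$
   - If all eigenvalues of all the $\widehat G_u$ are below $3\sigma$, go to step 3.
   - Otherwise choose $u$ and a unit vector $a$ with $a^\top\widehat G_ua\ge3\sigma$. Append to the predictor the instruction "replace $f$ by $f\oplus u$ with probability $\langle a,\varphi(x,f)\rangle^2$."
3. Minimize $\mathbb E|VX-f(X)|^2$ over $V\in K$ by projected stochastic gradient descent on fresh predictors, and return $\widehat V$.

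For geodesic regression, we run Algorithm 1 at each point $p$ of a fine net of $\mathcal P$, with the loss $\rho^2(y,\operatorname{Exp}_pv)$ after rescaling $v$. We return the candidate with the smallest risk on a validation sample.

### 2.3 ASSUMPTIONS

Write $m(x)=\gamma_{\theta_0}(x)$ and $F_x(z)=\mathbb E\{\rho^2(Y,z)\mid X=x\}$. The constants $R\ge r>0$ and $\kappa\in(0,1]$ are fixed.

**Assumption 1** (range)**.** *Almost surely, $|X|\le1$, $|V_0X|\le r$ and $\rho(Y,\mathcal P)\le R$.*

**Assumption 2** (regular conditional means)**.** *For almost every $x$:*

*(a) $F_x(z)-F_x(m(x))\ge\kappa\rho^2(z,m(x))$ for all $z\in\mathcal M$;*

*(b) $t\mapsto F_x(\operatorname{Exp}_{m(x)}te)$ is convex on $[0,\kappa]$ for every unit vector $e$.*

Part (a) is the usual variance inequality for Fréchet means (Schötz, 2022). Part (b) concerns only a small neighborhood of the mean. On a Hadamard manifold, both hold automatically whenever $m(x)$ is the conditional Fréchet mean.

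No density, symmetry or nondegeneracy is required of $X$. The noise may depend on all of $X$ and may have mass near cut loci. The function $F_x$ may have many local minima.

## 3 THEORETICAL RESULTS

### 3.1 THE THRESHOLD

**Theorem 1** (Computational threshold)**.** *Fix $\mathcal M,\mathcal P,r,R$.*

*(a) Suppose $r<\iota$. For every $\kappa$ there are a constant $C$ and an algorithm with the following guarantee. Under Assumptions 1–2, it uses $C(B/\varepsilon)^C$ observations and $C(kB/\varepsilon)^C$ time, and returns $\widehat\theta\in\Theta$ with $\mathcal E(\widehat\theta)\le\varepsilon$ with probability at least $0.9$.*

*(b) Suppose $r>\iota$. For all sufficiently small $\kappa$, the same task is NP-hard with $B=O(\sqrt k)$ and $\varepsilon=c/k$, where $c>0$ is a constant. So is finding $\widehat\theta$ with $\operatorname{dist}(\widehat\theta,\theta_0)\le c$. Both statements hold even if $Y=\gamma_{\theta_0}(X)$, $|VX|\le r$ for every $V\in K$, and*
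$$\mathcal E(\theta)\ge ck^{-2}\operatorname{dist}^2(\theta,\theta_0)\qquad\text{for all }\theta\in\Theta .$$

The last inequality shows that the obstruction is computational: the hard instances identify their parameter with polynomial conditioning. On unit spheres the threshold is $\pi$. On Hadamard manifolds $\iota=\infty$, so every fixed range is tractable.

### 3.2 NONCONVEX LOSSES AND LARGE MATRICES

Part (a) rests on a result that involves no geometry.

**Theorem 2** (Correctly specified nonconvex regression)**.** *Let $\ell(\cdot,y)$ be $L$-Lipschitz on $\mathbb B$, with $L\ge1$, and put $H_x(v)=\mathbb E\{\ell(v,Y)\mid X=x\}$. Suppose $V_0\in K$, $|X|\le1$ and $|V_0X|\le1/2-2\kappa$. Suppose also that, for almost every $x$ and all $v\in\mathbb B$, with $\Delta=V_0x-v$:*

*(G) $H_x(v)-H_x(V_0x)\ge\kappa|\Delta|^2$;*

*(S) if $|\Delta|\le\kappa$, there is a vector $g$ with $\langle g,\Delta\rangle\le-\kappa|\Delta|^2$ and*
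$$H_x(v+u)\le H_x(v)+\langle g,u\rangle+L|u|^2\qquad\text{for all }|u|\le\kappa .$$

*Then Algorithm 1 can be tuned so that $\mathbb E_X|(\widehat V-V_0)X|^2\le6\varepsilon$ with probability at least $0.98$. It uses $C(B/\varepsilon)^C$ observations and $C(kB/\varepsilon)^C$ time, where $C=C(d,L,\kappa)$. The guarantee persists if each loss evaluation has an arbitrary error of at most $C^{-1}(\varepsilon/B)^C$.*

Two kinds of moves drive the proof. Short moves improve predictions that are nearly correct, and long moves rescue predictions caught in a wrong basin. The polynomial that selects a long move contains the factor $|\Delta|^2$. Its approximation error is therefore a small fraction of the *current* error, and one fixed degree serves every accuracy.

The exponent in Theorem 1 depends on $d$. For affine-invariant $\mathrm{SPD}(q)$, geodesic convexity removes the need for long moves and for a net of footpoints.

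**Theorem 3** (Positive-definite matrices of growing size)**.** *Let $\mathcal M=\mathrm{SPD}(q)$ and $\mathcal P=\{y:e^{-R}I\preceq y\preceq e^RI\}$. Suppose $Y\in\mathcal P$, $|X|\le1$, $\mathbb EX=0$, and $\gamma_{\theta_0}(X)$ is the conditional Fréchet mean of $Y$. Then an algorithm returns $\widehat\theta\in\Theta$ with $\mathcal E(\widehat\theta)\le\varepsilon$ with probability at least $0.9$. Its sample size and running time are at most $C(qkB/\varepsilon)^C$, where $C$ depends only on $R$.*

### 3.3 A POLYNOMIAL-TIME PRIVATE PILOT

A mechanism is $\mu$-GDP if distinguishing its outputs on adjacent datasets is at least as hard as distinguishing $N(0,1)$ from $N(\mu,1)$ (Dong et al., 2022). Let $\phi$ be a public chart such that $\phi(\Theta)\subset\mathbb R^{d_\theta}$ is compact and convex, where $d_\theta=d(k+1)$. Put $\eta_0=\phi(\theta_0)$.

**Theorem 4** (Private pilot)**.** *In the setting of Theorem 1(a), suppose that a known $\Lambda\ge2$ satisfies the following.*

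- *The quantities $B$, $1/\mu_0$ and $\operatorname{diam}\phi(\Theta)$ are at most $\Lambda$.*
- *$|\phi(\theta)-\eta_0|^2\le\Lambda\mathcal E(\theta)$ on $\Theta$.*
- *On $\phi(\Theta)$, the squared-distance loss almost surely has gradient norm at most $\Lambda$ and a $\Lambda$-Lipschitz Hessian. Its expected Hessian at $\eta_0$ is at least $\Lambda^{-1}I$.*

*Then a $\mu_0$-GDP algorithm on $n_1$ observations runs in time polynomial in $n_1,k,\Lambda$ and returns $\widetilde\eta\in\phi(\Theta)$ with*
$$\mathbb E|\widetilde\eta-\eta_0|^2\le(k\Lambda)^C/n_1 .$$
*The same holds in the setting of Theorem 3, with $qk$ in place of $k$.*

These conditions are quantitative forms of the smoothness and identifiability conditions of Anonymous (2026). With a proportional sample split, $\widetilde\eta$ meets the pilot condition of that work (its Assumption 6). For correctly specified models satisfying its remaining assumptions, its private Wald regions and fitted-response regions can thus be computed from raw data in polynomial time.

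### 3.4 LIMITS OF THE POSITIVE RESULT

Without Assumption 2, one can still define $\theta_0$ as the minimizer of $\mathcal L(\theta)=\mathbb E\rho^2\{Y,\gamma_\theta(X)\}$. Avoiding cut loci is then insufficient.

**Theorem 5** (Misspecification)**.** *Fix $r>0$ and a cap in $\mathbb S^2$ with radius in $(\pi/4,\pi/2)$. For some $c>0$, it is NP-hard to find a parameter within distance $c$ of $\theta_0$. This holds even if $|VX|\le r$ for all $V\in K$, the cap contains the responses and all fitted values on the support of $X$, and $\theta_0$ is interior to $\Theta$ with*
$$\mathcal L(\theta)-\mathcal L(\theta_0)\ge ck^{-2}\operatorname{dist}^2(\theta,\theta_0)\qquad\text{on }\Theta .$$

A statistical query algorithm sees only expectations of $[-1,1]$-valued functions, each up to a tolerance $\tau$ (Kearns, 1998). Algorithm 1 can be implemented this way, as can gradient and Newton methods.

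**Theorem 6** (No universal exponent)**.** *Let $\mathcal P=\mathcal M=\mathbb S^1$ and $r=1$. For every integer $s\ge3$ there are $\kappa,\varepsilon,c>0$ with the following property for large $k$. Any statistical query algorithm that achieves $\mathcal E(\widehat\theta)\le\varepsilon$ with probability $0.9$ under Assumptions 1–2, with $B=\sqrt k$, makes at least $c\tau^2k^{s-1}$ queries.*

## 4 CONCLUDING REMARKS

For correctly specified geodesic regression, local minima and heteroscedastic noise do not prevent polynomial-time estimation. The barrier appears when the exponential map ceases to be injective. Below it, the pilot needed for private inference can be constructed in polynomial time.

The exponents are large, and we make no claim about practical speed. The boundary case $r=\iota$ is not classified. The NP-hardness results concern fitting or recovering a parameter, and do not exclude predictors outside the model. It remains open whether the exponent in Theorem 3 can be made independent of $R$.

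## A ILLUSTRATIVE EXAMPLES

**Hadamard manifolds.** The function $F_x$ is geodesically 2-strongly convex. If $m(x)$ minimizes it, Assumption 2 holds with $\kappa=1$.

**Spheres.** Suppose $m=m(x)$ is the conditional mean and $t=\rho(Y,m)\le t_0<\pi/2$. Since $\arccos^2$ is convex,
$$\rho^2(Y,z)\ge t^2-\frac{2t}{\sin t}\langle Y,z-m\rangle .$$
The first-order condition gives $\mathbb E\{(t/\sin t)Y\mid x\}=\mathbb E(t\cot t\mid x)\,m$. Hence
$$F_x(z)-F_x(m)\ge2t_0\cot t_0\,\{1-\cos\rho(z,m)\},$$
which gives Assumption 2(a). The Hessian at $m$ is then uniformly positive, and bounded third derivatives give 2(b).

**Redescending and modal regression.** For a loss with bounded third derivatives, (G) implies (S) after adjusting the constants. Theorem 2 therefore covers losses such as $-\exp(-|y-v|^2)$, with multimodal and heteroscedastic noise, whenever (G) holds.

## B TECHNICAL PROOFS

The positive constants $c,C$ depend only on the fixed quantities of the statement being proved, and may change between occurrences. Each boosting round treats the predictor computed so far as an arbitrary given predictor. Inverse-polynomial numerical accuracy in each round therefore suffices.

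### B.1 AUXILIARY LEMMAS

**Lemma 1** (Certificate of bounded degree)**.** *Assume the conditions of Theorem 2. There are a degree $D$ and a finite set $\mathcal U_0$, depending only on $(d,L,\kappa)$, with the following property. For $0<h\le\kappa$, there are at most $C$ pairs $(u_i,P_i)$ such that*
$$\sum_iP_i(\Delta)^2\{H_x(v)-H_x(v\oplus u_i)\}\ge h\Big(\frac\kappa2|\Delta|^2-dLh\Big)\tag{1}$$
*for almost every $x$ and all $v\in\mathbb B$. Here $u_i\in\mathcal U_0\cup\{\pm he_1,\dots,\pm he_d\}$, and $P_i$ is a polynomial of degree at most $D$ with coefficients bounded by $C$.*

*Proof.* Write $\mathsf g(u)=H_x(v)-H_x(v\oplus u)$. We have $|\Delta|\le1$ and $|\mathsf g(u)|\le L\min(1,|u|)$.

*Short moves.* Define
$$S_1=\frac1h\sum_{j=1}^d\sum_\pm\Big(\frac{1\pm\Delta_j}2\Big)^2\mathsf g(\pm he_j).$$
For each $j$, the two weights have difference $\Delta_j$ and sum at most one. If $|\Delta|\le\kappa$, all these moves stay in $\mathbb B$, and (S) gives
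$$S_1\ge-\langle g,\Delta\rangle-dLh\ge\kappa|\Delta|^2-dLh .$$
If $|\Delta|>\kappa$, we still have $S_1\ge-dL$. With $A=(dL+1)/\kappa^4$, both cases yield
$$S_1\ge\kappa|\Delta|^2-A|\Delta|^4-dLh.\tag{2}$$

*Long moves.* Put $s=\kappa^2/(4LA)\le\kappa$. Choose a finite continuous partition of unity $(\chi_u)_{u\in\mathcal U_0}$ on the unit ball, with $\chi_u$ supported within distance $s$ of $u$. If $\chi_u(\Delta)>0$, then $|v+u-V_0x|\le s$. Thus $v+u\in\mathbb B$, and (G) gives $\mathsf g(u)\ge\kappa|\Delta|^2-Ls$.

By the Weierstrass theorem applied to $\sqrt{\chi_u}$, there are polynomials $Q_u$ with $\sum_u|Q_u^2-\chi_u|\le s$ on the unit ball. Consequently,
$$S_2:=\frac A\kappa\sum_{u\in\mathcal U_0}\sum_{j=1}^d\{\Delta_jQ_u(\Delta)\}^2\mathsf g(u)\ge\frac A\kappa|\Delta|^2(\kappa|\Delta|^2-2Ls)=A|\Delta|^4-\frac\kappa2|\Delta|^2 .$$
Add this to (2) and multiply by $h$. □

**Lemma 2** (Normal coordinates)**.** *Suppose Assumptions 1–2 hold and $r<r'<\iota$. Then*
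$$F_x(z)-F_x(m(x))\le C\rho^2(z,m(x))\qquad\text{for all }z\in\mathcal M.\tag{3}$$
*Moreover, $\ell(v,y)=\rho^2\{y,\operatorname{Exp}_{p_0}(2r'v)\}$ and the matrix $V_0/(2r')$ satisfy the conditions of Theorem 2, with $K$ rescaled accordingly. The constants are uniform over $p_0\in\mathcal P$ and over frames.*

*Proof.* We omit the fixed rescaling. By compactness, $\operatorname{Exp}_p$ is bi-Lipschitz on $\{|v|\le r'\}$, uniformly in $p\in\mathcal P$. This gives the Lipschitz condition and (G). The gap $r'-r$ gives the required distance from the boundary.

Let $y,z$ lie in a fixed compact set, and let $w\in T_z\mathcal M$ be the initial velocity of a minimizing geodesic reaching $y$ at time one. The second variation of energy gives the standard bound
$$\rho^2(y,\operatorname{Exp}_z\xi)\le\rho^2(y,z)-2\langle w,\xi\rangle+C|\xi|^2,\qquad|\xi|\le1,$$
which is valid also at cut points. Choose $w$ measurably and average over $Y$. We obtain a bounded vector $\bar g_z$ with
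$$F_x(\operatorname{Exp}_z\xi)\le F_x(z)+\langle\bar g_z,\xi\rangle+C|\xi|^2.\tag{4}$$
At $z=m=m(x)$, minimality forces $\bar g_m=0$. This proves (3) within distance one of $m$. At larger distances, (3) follows from the triangle inequality, since $\rho(Y,m)$ is bounded.

Now let $z=\operatorname{Exp}_{p_0}v$, and suppose $t=\rho(z,m)\asymp|\Delta|$ is small and positive. Apply (4) to a vector of length $t$ opposite to $\bar g_z$. Minimality of $m$ and (3) give $|\bar g_z|\le Ct$.

Next put $\nu=-\operatorname{Log}_zm$. For small $a>0$, Assumption 2 gives
$$F_x(\operatorname{Exp}_za\nu)-F_x(z)\ge a\{F_x(z)-F_x(m)\}\ge a\kappa t^2 .$$
Comparing with (4) and letting $a\downarrow0$ yields $\langle\bar g_z,\nu\rangle\ge\kappa t^2$.

Let $J$ be the differential of $\operatorname{Exp}_{p_0}$ at $v$. Uniformly for small $u$,
$$\operatorname{Log}_z\operatorname{Exp}_{p_0}(v+u)=Ju+O(|u|^2).$$
Hence $g=J^*\bar g_z$ satisfies the upper bound in (S). Taking $u=\Delta$ gives $J\Delta=-\nu+O(|\Delta|^2)$. Therefore
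$$\langle g,\Delta\rangle\le-\kappa t^2+C|\Delta|^3\le-c|\Delta|^2$$
for small $|\Delta|$. When $\Delta=0$, take $g=0$. This proves (S) with a smaller constant. □

**Lemma 3** (Encoding a circuit)**.** *Fix $p\in\mathcal M$, $r>0$, and a finite set $S\subset\{v\in T_p\mathcal M:|v|\le r\}$ with at least two elements. From a Boolean circuit one can construct in polynomial time an integer $k$ and $O(k)$ test observations $(x,y)$. Each has $\|x\|_1\le1$, and $y$ is one of three fixed points within distance $r$ of $p$.*

*If the circuit has exactly one satisfying input, there is $\theta_0=(p,V_0)$ with the following properties.*

*(i) Its columns $v_{0,j}$ lie in $S$ and encode that input, and it fits every test exactly.*

*(ii) Let $\theta=(p',V)$ have $\max_j|v_j|\le r$. If $\delta$ bounds $\rho(p',p)$, every distance from $\Gamma v_j$ to $S$, and every test residual, then $\max_j|\Gamma v_j-v_{0,j}|\le C\delta$.*

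*Proof.* Choose a one-dimensional face of the polytope $\operatorname{conv}S$. Let $a$ be an endpoint of this face, and let $b$ be the nearest other point of $S$ on it. For $s,s'\in S$,
$$s+s'=a+b\quad\Longrightarrow\quad\{s,s'\}=\{a,b\}.\tag{5}$$
Indeed, both points must lie on the face. In the coordinate that gives $a$ the value $0$ and $b$ the value $1$, they lie in $\{0\}\cup[1,\infty)$ and sum to one.

Write the circuit with NAND gates. Introduce a Boolean variable for each wire and a slack variable for each gate. A gate is expressed by
$$z_1+z_2+2z_3-z_4=2,$$
which forces $z_3=\mathrm{NAND}(z_1,z_2)$ and determines the slack $z_4$. Require the output to equal one. Give each of these variables a complement, with the equation $z+z'=1$. Let $k$ be the total number of variables. Boolean solutions correspond bijectively to satisfying inputs.

Encode $z_j$ by $v_j=a+z_j(b-a)$. An equation $\sum_jc_jz_j=c_0$ becomes $\sum_jc_jv_j=w$, where $\sum_j|c_j|\le5$ and $w\in\{a+2b,\ b,\ a+b\}$. Fix $0<\tau\le1/5$ with $5\tau r<\operatorname{inj}(p)$. For each equation, use the test
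$$x=\tau\sum_jc_je_j,\qquad y=\operatorname{Exp}_p(\tau w).$$
This proves (i).

For (ii), we may assume that $\delta$ is below a small constant, since the conclusion is otherwise trivial. Transporting $\theta$ to $p$ changes its fitted values at the tests by $O(\delta)$. Because $\operatorname{Exp}_p$ is bi-Lipschitz on the ball of radius $5\tau r$, each vector equation holds up to $O(\delta)$.

Round each $\Gamma v_j$ to a nearest $s_j\in S$. The equations still hold up to $O(\delta)$. Their errors now belong to a fixed finite set, so they vanish. By (5), the $s_j$ encode a Boolean solution, which must be the unique one. □

We use Lemma 3 with the theorem of Valiant & Vazirani (1986). It implies that if polynomial-size randomized circuits can find the satisfying input of every circuit having exactly one, then $\mathrm{NP}\subset\mathrm{P/poly}$.

### B.2 PROOF OF THEOREM 2

*Proof.* Take $h=\kappa\varepsilon/(4dL)$, with the degree and the moves of Lemma 1. Condition on the previous rounds, and let $G_u$ be the expectation of $\widehat G_u$ under exact loss evaluations. An update with $(u,a)$ decreases $\mathbb E\ell(f(X),Y)$ by exactly $a^\top G_ua$.

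*Step 1: an inaccurate predictor has a large eigenvalue.* Each coordinate of $\Delta=V_0x-v$ is a linear form in $(1,x,v)$ with coefficient norm at most $2B$. Hence
$$P_i(\Delta)=\langle a_i,\varphi(x,v)\rangle\qquad\text{with }|a_i|\le CB^D .$$
The prediction $f(X)$ is conditionally independent of $Y$ given $X$. Suppose $\mathbb E|V_0X-f(X)|^2\ge\varepsilon$. Taking expectations in (1) gives
$$\sum_ia_i^\top G_{u_i}a_i\ge h\kappa\varepsilon/4 .$$
Thus some $G_u$ has an eigenvalue at least $4\sigma$, where $\sigma=c\varepsilon^2B^{-2D}$.

*Step 2: termination.* Set $T=\lceil L/\sigma\rceil$. With exact losses, $\mathbb E\|\widehat G_u-G_u\|_F^2\le L^2/m$. Take $m=\lceil400L^2|\mathcal U|T/\sigma^2\rceil$. With probability at least $0.99$, all sampling errors in all rounds are then at most $\sigma/2$. Evaluation errors of size $\sigma/4$ contribute at most another $\sigma/2$.

On this event, every update lowers the risk by at least $2\sigma$. The risks of any two predictors differ by at most $L$, so the stopping rule is met within $T$ rounds. At that time all eigenvalues of the $G_u$ are below $4\sigma$. Step 1 gives $\mathbb E|V_0X-f(X)|^2<\varepsilon$.

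*Step 3: return to the linear model.* The final objective is convex, with stochastic gradients of norm $O(B)$ on a set of diameter at most $2B$. Averaged projected stochastic gradient descent has expected suboptimality $O(B^2/\sqrt n)$ after $n$ steps. With $n=CB^4/\varepsilon^2$, Markov's inequality gives $\mathbb E|\widehat VX-f(X)|^2\le2\varepsilon$ with probability at least $0.99$. The triangle inequality finishes the error bound, since $(1+\sqrt2)^2<6$.

The matrices have dimension $(k+d+1)^D$, and evaluating $f$ takes at most $T$ moves. This gives the running time. □

### B.3 PROOF OF THEOREM 1

*Proof of (a).* Fix $r'\in(r,\iota)$ and a $\zeta$-net of $\mathcal P$ of size $O(\zeta^{-d})$, where $\zeta=C^{-1}(\varepsilon/B)^C$. Let $p$ be a net point within $\zeta$ of $p_0$. Use at $p_0$ the parallel transport of the frame at $p$. The coordinates of $V_0$ lie in $K$ by frame invariance.

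On $\{|v|\le r'\}$, the losses based at $p$ and at $p_0$ differ by $O(\zeta)$. The run at $p$ is therefore a run at $p_0$ with small evaluation errors. By Lemma 2 and Theorem 2, with probability at least $0.98$ it returns $\widehat V$ with $\mathbb E|(\widehat V-V_0)X|^2\le C\varepsilon$.

Put $t=|(\widehat V-V_0)x|$. If $t\le1$, the distance between $\operatorname{Exp}_p(\widehat Vx)$ and $m(x)$ is $O(\zeta+t)$ by smoothness. If $t>1$, it is at most $\zeta+2r+t\le Ct$. Thus $\mathcal E(p,\widehat V)\le C\varepsilon$. By (3), this candidate has excess risk at most $C\varepsilon$.

All candidate losses are bounded by $CB^2$. By Hoeffding's inequality, $CB^4\varepsilon^{-2}\log(1/\zeta)$ validation observations estimate all candidate risks within $\varepsilon$, with probability at least $0.99$. The selected candidate then has excess risk at most $C\varepsilon$. Assumption 2(a) gives $\mathcal E(\widehat\theta)\le C\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

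*Proof of (b).* Choose $p\in\mathcal P$ with $\operatorname{inj}(p)<r$. The set
$$U=\{v:\rho(p,\operatorname{Exp}_pv)<|v|<r\}$$
is open and nonempty. Conjugate points are isolated along each ray, so $U$ contains a regular point of $\operatorname{Exp}_p$. Its image therefore has interior. By Sard's theorem, the image contains a regular value $z$.

Let $S=\{|v|\le r:\operatorname{Exp}_pv=z\}$. This set is finite, and contains both a minimizing and a nonminimizing vector. Regularity and compactness give
$$\rho(\operatorname{Exp}_pv,z)\ge c\min_{s\in S}|v-s|\qquad\text{for }|v|\le r.\tag{6}$$

Apply Lemma 3, and put $K=\{\max_j|v_j|\le r\}$. Let $(X,Y)$ be uniform on the tests, the observation $(0,p)$, and the $k$ observations $(e_j,z)$. This distribution can be sampled without knowing the satisfying input.

If that input exists and is unique, the data are noiseless with parameter $\theta_0$. Since $\|X\|_1\le1$, we have $|VX|\le r$ throughout $K$. Assumption 2 holds once $\kappa$ is below the injectivity radii at the five fixed response points.

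For $\theta\in\Theta$, let $\delta$ be its largest residual on these $O(k)$ observations. Then $\delta^2\le Ck\,\mathcal E(\theta)$. The observation at zero bounds the footpoint error by $\delta$. By (6), each transported column is within $C\delta$ of $S$. Lemma 3 now gives
$$\max_j|\Gamma v_j-v_{0,j}|\le C\sqrt{k\,\mathcal E(\theta)},\qquad\operatorname{dist}^2(\theta,\theta_0)\le Ck^2\mathcal E(\theta).$$
If $\mathcal E(\widehat\theta)\le c/k$ or $\operatorname{dist}(\widehat\theta,\theta_0)\le c$, rounding the columns recovers the satisfying input. □

### B.4 PROOF OF THEOREM 3

*Proof.* Constants here depend only on $R$, and $\|\cdot\|$ is the Frobenius norm. Use the frame in which the geodesic from $f$ with velocity $u$ is $f^{1/2}e^{tu}f^{1/2}$. The logarithm map is then
$$\xi(f,y)=\log(f^{-1/2}yf^{-1/2}),\qquad\|\xi(f,y)\|=\rho(f,y).$$

The band $\mathcal P$ is geodesically convex, and metric projection onto it clips eigenvalues. On $\mathcal P$, the distance $\rho$ is equivalent to Frobenius distance, and $\xi$ and the square root are Lipschitz. All these constants are independent of $q$.

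We use two facts from Sturm (2003, Theorems 6.3 and 4.7). The distance between the Fréchet means of two random points is at most their expected distance. The inductive mean of $n$ samples, computed by successive geodesic interpolation, has mean squared error at most the variance divided by $n$.

We have $m(X)\in\mathcal P$ and $\mathbb E\xi(p_0,m(X))=V_0\mathbb EX=0$. Hence $p_0$ is the Fréchet mean of $m(X)$. The algorithm maintains a predictor $f$ with values in $\mathcal P$, starting from $f\equiv I$. Write $E=\mathbb E\rho^2(f(X),m(X))$. Steps 1–3 describe one round.

*Step 1: coordinates for the error.* Compute $p\in\mathcal P$ within $\sqrt\varepsilon$ of the Fréchet mean of $f(X)$. Then $\rho(p,p_0)\le\sqrt E+\sqrt\varepsilon$. Put $v(x)=\xi(p,f(x))$ and
$$\Delta(x)=\big(p_0^{1/2}-p^{1/2},\ V_0x-v(x)\big).$$
Since $V_0x=\xi(p_0,m(x))$, both components have operator norm at most $C$, and
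$$\mathbb E\|\Delta(X)\|^2\le C(E+\varepsilon).\tag{7}$$

*Step 2: approximation of bounded degree.* Define the known map
$$\Psi_x(\Delta)=\log\big\{f(x)^{-1/2}(p^{1/2}+\Delta_1)\,e^{v(x)+\Delta_2}\,(p^{1/2}+\Delta_1)f(x)^{-1/2}\big\}.$$
It satisfies $\Psi_x(0)=0$ and $\Psi_x(\Delta(x))=\xi(f(x),m(x))$.

Let $A(t)$ be the matrix in braces evaluated at $t\Delta(x)$. It is entire in $t$. For $t\in[0,1]$, it is positive definite with spectrum in $[1/C,C]$. For complex $|t|\le2$, we have $\|A'(t)\|_{\rm op}\le C$ and $\|A(t)-I\|\le C\|\Delta(x)\|$.

Hence there is a convex complex neighborhood $\Omega$ of $[0,1]$, depending only on $R$, on whose closure the resolvent of $A(t)$ is uniformly bounded along a fixed contour around $[1/C,C]$ in the right half-plane. Apply the holomorphic functional calculus to $(\log z)/(z-1)$. It follows that $t\mapsto\Psi_x(t\Delta(x))$ is holomorphic near $\overline\Omega$, with norm at most $C\|\Delta(x)\|$ on $\overline\Omega$.

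By Runge's theorem, $1/(t-1)$ can be approximated uniformly on $\partial\Omega$ by polynomials in $1/t$. Insert such an approximation into Cauchy's formula and take real parts. For every $\beta>0$, we obtain numbers $b_1,\dots,b_D$, depending only on $(R,\beta)$, such that
$$u_*(x)=\sum_{j=1}^Db_j\,\mathrm d^j\Psi_x(0)[\Delta(x)^{\otimes j}]\quad\text{satisfies}\quad\|u_*(x)-\xi(f(x),m(x))\|\le\beta\|\Delta(x)\|.\tag{8}$$

Now $\Delta(x)=W(1,x,v(x))$ for an unknown linear map $W$ that does not depend on $x$. Thus $u_*(x)=\Phi(x)w_*$, where $w_*=(W^{\otimes j})_{j\le D}$ and $\Phi(x)$ is a known linear map into symmetric matrices. The derivatives in $\Phi(x)$ can be computed by finite differences. Cauchy's estimates show that the dimension of $w_*$, its norm, and $\|\Phi(x)\|_{\rm op}$ are all at most $N=C(qkB)^C$. Enlarge $N$ so that $N\ge2+2R\sqrt q$.

*Step 3: descent.* Let $g(x)=\mathbb E\{\xi(f(x),Y)\mid x\}$. Strong geodesic convexity gives
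$$\langle g(x),\xi(f(x),m(x))\rangle\ge\rho^2(f(x),m(x)).$$
Since $\mathbb E\{\xi(m(x),Y)\mid x\}=0$, we also have $\|g(x)\|\le C\rho(f(x),m(x))$. If $E\ge\varepsilon$, then (7) and (8) imply
$$\mathbb E\langle g(X),u_*(X)\rangle\ge E-C\beta\sqrt{E(E+\varepsilon)}\ge\varepsilon/2,$$
provided $\beta$ is a small constant depending on $R$. In that case the vector $a=\mathbb E\{\Phi(X)^*\xi(f(X),Y)\}$ has norm at least $\varepsilon/(2N)$.

Estimate $a$ within $\varepsilon/(8N)$ from a fresh batch. If $|\widehat a|<3\varepsilon/(8N)$, stop; then $E<\varepsilon$. Otherwise $w=\widehat a/|\widehat a|$ satisfies $\langle a,w\rangle\ge\varepsilon/(4N)$. Move $f(x)$ with velocity $\Phi(x)w$ for time $t=\varepsilon/(4N^4)$, and project onto $\mathcal P$.

Sectional curvatures lie in $[-1,0]$, so the Hessian of $\rho^2(Y,\cdot)/2$ along this step is at most $1+\rho\le N$. Projection does not increase the distance to $Y$. The risk $\mathbb E\rho^2(Y,f(X))/2$ therefore falls by at least
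$$\frac{t\varepsilon}{4N}-\frac{t^2N^3}2=\frac{\varepsilon^2}{32N^5}.$$
The initial risk is at most $qR^2$, so there are polynomially many rounds. By Markov's inequality for the squared errors, polynomial batch sizes make all estimates accurate with probability at least $0.95$.

*Step 4: output.* At termination, regress $v(X)$ on $X$ over $K$, as in Step 3 of B.2. By (7), $\mathbb E\|(\widehat V-V_0)X\|^2\le C\varepsilon$, with additional failure probability at most $0.01$. Also $\rho(p,p_0)\le2\sqrt\varepsilon$. The two-case estimate in the proof of Theorem 1(a), with $\|V_0X\|\le2R\sqrt q$, gives $\mathcal E(p,\widehat V)\le Cq\varepsilon$. Replace $\varepsilon$ by $\varepsilon/(Cq)$. □

### B.5 PROOF OF THEOREM 4

*Proof.* Put $\varrho=1/(4\Lambda^2)$ and $a=\varrho/(2\sqrt{d_\theta})$. Within distance $2\varrho$ of $\eta_0$, the population Hessian is at least $\alpha I$, where $\alpha=1/(2\Lambda)$. By Theorem 1(a) with $\varepsilon=a^2/\Lambda$, a block of $n_0\le(k\Lambda)^C$ observations gives an estimate within $a$ of $\eta_0$ with probability at least $0.9$. If $n_1<2n_0$, any fixed output meets the claimed bound.

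*Step 1: private localization.* We use subsample-and-aggregate (Nissim et al., 2007). Run the estimator on $J=\lfloor n_1/(2n_0)\rfloor$ disjoint blocks. In each coordinate, bisect a public interval of length $\Lambda$ containing that coordinate of $\phi(\Theta)$, until its length is at most $a$. At each midpoint, count the block estimates not exceeding it, and keep the left half if the noisy count exceeds $J/2$.

There are $Q=d_\theta\lceil\log_2(\Lambda/a)\rceil$ counts, each of sensitivity one. Adding $N(0,Q/\mu_0^2)$ noise to each makes this step $\mu_0$-GDP.

By Chebyshev's inequality, except with probability $(k\Lambda)^C/n_1$, at least $3J/4$ estimates are accurate and all noises are smaller than $J/4$ in absolute value. On that event each retained interval meets $[\eta_{0,j}-a,\eta_{0,j}+a]$. The vector of final midpoints, projected onto $\phi(\Theta)$, is then a point $\bar\eta$ within $\varrho$ of $\eta_0$.

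*Step 2: private refinement.* On the remaining observations, run one pass of projected stochastic gradient descent over $\phi(\Theta)\cap\{|\eta-\bar\eta|\le\varrho\}$, with step sizes $1/(\alpha t)$. Clip each gradient at $\Lambda$, using zero where it is undefined, and add $N(0,4\Lambda^2\mu_0^{-2}I)$. Each of these records enters one $\mu_0$-GDP release. The two steps use disjoint records, so the whole algorithm is $\mu_0$-GDP.

On the event of Step 1, the feasible set contains $\eta_0$, and the risk is $\alpha$-strongly convex there. The noisy gradients are unbiased, with second moment at most $G^2=\Lambda^2(1+4d_\theta/\mu_0^2)$. Under these conditions the $t$-th iterate has mean squared error at most $4G^2/(\alpha^2t)$ (Rakhlin et al., 2012, Lemma 1). Off that event, the squared error is at most $\Lambda^2$. Combining the two bounds proves the claim. For matrices, use Theorem 3 on the blocks. □

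### B.6 PROOF OF THEOREM 5

*Proof. Step 1: a double well.* Choose $p,y$ in the interior of the cap with $\rho(p,y)=\pi/2+a$, where $a>0$ is small. Let the first frame vector at $p$ point toward $y$. Near zero,
$$\psi(u)=\rho^2(y,\operatorname{Exp}_pu)+\rho^2(y,\operatorname{Exp}_p(-u))$$
is analytic and even in each coordinate. Write it as $\Psi(u_1^2,u_2^2)$. Then $\partial_1\Psi(0,0)=2$, and the spherical law of cosines gives
$$\Psi(0,t)=2\{\pi/2+\arcsin(\sin a\cos\sqrt t)\}^2 .$$
The first two derivatives of this function at zero are $-\pi a+O(a^2)$ and $\pi a/6+O(a^2)$.

We can therefore fix $a$, and then $r_1\le r$, so that on $|u|\le r_1$ we have $\partial_1\Psi\ge1$, while $\Psi(0,\cdot)$ is decreasing and strongly convex. We also require the ball of radius $2r_1$ about $p$ to lie in the cap.

Put $u_*=(0,r_1/2)$ and $b=-\partial_2\Psi(0,r_1^2/4)>0$. Let $\delta(u)$ be the distance from $u$ to $S=\{\pm u_*\}$. On the disc $|u|\le r_1$, the function $\psi(u)+b|u|^2$ exceeds its value at $u_*$ by at least $c\delta(u)^2$.

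*Step 2: fixing the footpoint.* Let $\mathcal P$ be a small disc about $p$, with the radially parallel frame. Define
$$\omega(p',u)=\sum_\pm\Big[\rho^2\{y,\operatorname{Exp}_{p'}(\pm u)\}+\frac b2\rho^2\{p,\operatorname{Exp}_{p'}(\pm u)\}\Big].$$
It is even in $u$, so its $p'$-gradient has the same value $\xi$ at $(p,u_*)$ and $(p,-u_*)$. With $t=\rho(p,p')$, Taylor's theorem gives
$$\omega(p',u)-\omega(p,u_*)\ge c\delta(u)^2+\langle\xi,\operatorname{Log}_pp'\rangle-Ct\delta(u)-Ct^2 .$$
For a large constant $A$, put $p_1=\operatorname{Exp}_p\{\xi/(2A)\}$. Local strong convexity of squared distance gives
$$A\rho^2(p',p_1)-A\rho^2(p,p_1)\ge-\langle\xi,\operatorname{Log}_pp'\rangle+At^2/2 .$$
Hence $\omega(p',u)+A\rho^2(p',p_1)$ exceeds its value at $(p,\pm u_*)$ by at least $c\{\delta(u)^2+t^2\}$.

*Step 3: the reduction.* Apply Lemma 3 to $S$ with radius $r_1$, and take $K=\{\max_j|v_j|\le r_1\}$. Give each test weight one. For every $j$, add the observations $(\pm e_j,y)$ with weight one, $(\pm e_j,p)$ with weight $b/2$, and $(0,p_1)$ with weight $A$. Normalize the weights, whose sum is $O(k)$.

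For a uniquely satisfiable circuit, the parameter $\theta_0$ of Lemma 3 is interior and minimizes every group of terms. For $\theta=(p',V)\in\Theta$,
$$\mathcal L(\theta)-\mathcal L(\theta_0)\ge\frac ck\Big\{\rho^2(p',p)+\sum_j\delta(v_j)^2+\sum_{\text{tests }(x,y')}\rho^2(y',\gamma_\theta(x))\Big\}.$$
Lemma 3(ii) gives the stated growth bound. A parameter within a small constant of $\theta_0$ reveals the satisfying input. □

### B.7 PROOF OF THEOREM 6

*Proof.* We embed sparse parities and apply the usual Fourier argument for statistical queries. Identify $\mathbb S^1$ with $\mathbb R/2\pi\mathbb Z$. For $b\in\{\pm1\}^s$, put
$$z(b)=\sum_{i=1}^s2^{-i}b_i,\qquad\chi_T(b)=\prod_{i\in T}b_i .$$
Let $\mathcal T$ consist of the $s+1$ subsets of $\{1,\dots,s\}$ of size at least $s-1$. The sum $\sum_{T\in\mathcal T}\chi_T(b)\chi_T(b')$ equals $s+1$ if $b=b'$, and is at most $s-1$ otherwise.

Take a smooth function $\beta\ge0$ supported in $(-2^{-s},2^{-s})$, with a unique and nondegenerate maximum at zero. Its translates by the points $z(b)$ have disjoint supports. Define
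$$g_T(v)=\sum_b\chi_T(b)\beta(v-z(b)),\qquad h_T(y)=\frac{g_T''(y+\pi)}{4\pi}.$$
Each $h_T$ integrates to zero. In the sense of distributions, $\partial_v^2\rho^2(y,v)=2-4\pi\delta_{y+\pi}$. Therefore $\int\rho^2(y,v)h_T(y)\,dy=-g_T(v)+\text{const}$.

Let $Z$ be uniform on $\{\pm1\}^k$ and $X=Z/\sqrt k$. For an ordered tuple $I$ of $s$ distinct indices, give $Y$ the conditional density
$$\frac1{2\pi}+\alpha\sum_{T\in\mathcal T}\chi_T(Z_I)h_T(y),$$
where $\alpha=\alpha(s)>0$ is small enough to make it positive. Then
$$F_X(v)=\text{const}-\alpha\sum_b\Big\{\sum_{T\in\mathcal T}\chi_T(b)\chi_T(Z_I)\Big\}\beta(v-z(b)).$$
This smooth function has a unique and nondegenerate global minimum at $z(Z_I)=V_0X$, where $\|V_0\|_F\le\sqrt k$ and $|V_0X|<1$. Only $2^s$ such functions occur, so Assumption 2 holds with some $\kappa(s)>0$.

Let $P_I$ be this distribution, and let $P_\varnothing$ make $Y$ uniform and independent of $X$. For a query $\psi$, the difference $P_I\psi-P_\varnothing\psi$ is a sum of $s+1$ Fourier coefficients of the bounded functions $Z\mapsto\alpha\int\psi(X,y)h_T(y)\,dy$. If $I$ is uniformly random, each coefficient is indexed by a uniformly random set of size $s-1$ or $s$. Parseval's identity gives
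$$\mathbb E_I(P_I\psi-P_\varnothing\psi)^2\le Ck^{-(s-1)}.$$

Answer all $Q$ queries according to $P_\varnothing$. These answers are valid for $P_I$ except with probability $CQ\tau^{-2}k^{-(s-1)}$, and the resulting output is independent of $I$. Distinct tuples give regression functions at $L^2$ distance at least $2^{-s}$. With $\varepsilon=4^{-s}/9$, one output is therefore accurate for at most one tuple. Success probability $0.9$ forces $Q\ge c\tau^2k^{s-1}$. □
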